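# FAST FIRST-ORDER METHODS WITH BACKTRACKING THAT ARE ACCELERATED FROM EVERY ITERATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheinberg, Goldfarb and Bai proved that FISTA with full backtracking has error at most $2L_{0,k}\|x^0-x^*\|^2/(\beta k^2)$, where $L_{0,k}$ is an average of local Lipschitz constants and $\beta$ is the backtracking factor. We give a method for which this bound holds from all of its iterates at once. Up to a factor arbitrarily close to one, its error at a large iteration $k$ is at most $2L_{j,k}\|x^j-x^*\|^2/(\beta(k-j)^2)$ for every $j$ such that $k-j$ exceeds a multiple of $\log^4k$. The average $L_{j,k}$ involves only iterations $j+1,\dots,k$, and a backtracking step still costs one gradient and one prox computation. A variant stores $O(\log k)$ vectors, covers windows of a length independent of $k$, and measures the distance from an iterate near the start of the window. The results rest on a way of sharing one proximal gradient step among any number of copies of FISTA. They extend to alternating linearization and, for smooth problems with a known Lipschitz constant, give the optimal leading constant.

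**Key words.** Convex programming, first-order method, optimal gradient method, line search, restart, alternating linearization method.

**1. Introduction.** Accelerated gradient methods are the standard tool for large problems of the form

$$\min\{F(x)\equiv f(x)+g(x):x\in\mathbb R^d\},\tag{1.1}$$

where $f$ is smooth and convex and $g$ is convex with an inexpensive proximity operator. They originate with Nesterov [23], and their best known composite versions are FISTA [3] and the method in [24].

Scheinberg, Goldfarb and Bai [28] showed that FISTA tolerates a line search in which the prox parameter may increase. Their main result [28, Theorem 3.9] is that the resulting algorithm, FISTA-BKTR, satisfies

$$F(x^k)-F(x^*)\le\frac{2L_{0,k}\|x^0-x^*\|^2}{\beta k^2},\tag{1.2}$$

where $\sqrt{L_{0,k}}$ is the mean of the square roots of the local Lipschitz constants met in the first $k$ iterations. This was extended to strongly convex problems in [4]. When a global Lipschitz constant is known, OGM [18] and OptISTA [16] halve the leading constant, which is best possible [7, 16]. Related methods that estimate the Lipschitz constant are given in [21, 26].

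All of these bounds refer to the starting point. If the run comes close to a solution at iteration $j$, or enters a region of low curvature, one would like the bound that a fresh run from $x^j$ would have:

$$F(x^k)-F(u)\le\frac{2L_{j,k}\|x^j-u\|^2}{\beta(k-j)^2}\qquad\text{for all }u.\tag{1.3}$$

In other words, any $n$ consecutive iterations should meet the guarantee of an exact proximal point step with parameter of order $n^2/L_{j,k}$. The unaccelerated proximal gradient method has a bound of this kind with $k-j$ in place of $(k-j)^2$, because it has no memory. FISTA-BKTR violates (1.3) whatever constant replaces 2 (Example 2.5). Starting a new run at each iterate, and keeping all of them, multiplies the cost by the number of runs.

We show that the runs need not have gradients of their own. For any fixed $\epsilon$, and with the same oracle calls per backtracking step as FISTA-BKTR, we obtain the following up to a factor $1+O(\epsilon)$.

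- The bound (1.2) holds for all $k\ge1$ (Theorem 3.6).
- The iterates reported by the method satisfy (1.3) on all windows of length at least a multiple of $\epsilon^{-4}\log^4k$ (Theorem 3.9). The line search must use at most logarithmically many distinct values in the window, which for the usual rules is automatic once $k$ is large.
- With $O(\epsilon^{-1}\log k)$ stored vectors, (1.3) holds on all windows longer than a threshold independent of $k$, if $x^j$ is replaced by an iterate from the first $\epsilon$-fraction of the window (Theorem 3.10).

For smooth problems with a known Lipschitz constant, the constant 2 improves to the optimal value 1 (Theorem 4.3). To our knowledge, no bound of the form (1.3) was known, with any absolute constant, for a method that makes a bounded number of first-order oracle calls per iteration.

The closest earlier work is of three kinds. Conjugate gradients on quadratics satisfy a bound like (1.3), and blockwise bounds are known for subspace methods [19], but these require minimization over subspaces. Restart schemes and related methods [1, 17, 20, 27, 29] adapt to unknown growth of $F$, in [20] together with level-dependent smoothness. Their guarantees are expressed through growth conditions or the size of level sets, whereas (1.3) assumes no growth and concerns the actual iterate and an arbitrary point $u$. Running several copies of a method that share their best point is the idea of Renegar and Grimmer [27], where each copy has its own oracle. Finally, Martínez-Rubio [22] combines several online learners, using one gradient per iteration, to adapt an accelerated method to the best of several geometries up to logarithmic factors. Asking for a guarantee on every interval is also familiar from online learning [6, 14], from which we borrow several tools.

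Section 2 collects notation and shows that FISTA-BKTR fails (1.3). Section 3 develops and analyzes the new method. Section 4 treats alternating linearization and smooth problems, and Section 5 discusses the limits of the results.

**2. Preliminary results.** We work in the setting of [28], with $\|\cdot\|$ the Euclidean norm.

ASSUMPTION 2.1. *The function $f:\mathbb R^d\to\mathbb R$ is convex and $\nabla f$ is Lipschitz continuous with constant $L(f)$. The function $g$ is proper, closed and convex, and $g(x^0)<\infty$.*

Except in Section 4.1, the algorithms do not know $L(f)$.

DEFINITION 2.2. *For $\mu>0$ let*

$$Q_\mu(u,y):=f(y)+\langle\nabla f(y),u-y\rangle+\frac1{2\mu}\|u-y\|^2+g(u),\qquad p_\mu(y):=\arg\min_uQ_\mu(u,y).$$

DEFINITION 2.3. *A pair $(p,G)$ is a $\mu$-cut at $y$ if*

$$F(u)\ge F(p)+\langle G,u-y\rangle+\frac\mu2\|G\|^2\qquad\text{for all }u.\tag{2.1}$$

LEMMA 2.4. *Let $p=p_\mu(y)$ and suppose that*

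$$F(p)\le Q_\mu(p,y).\tag{2.2}$$

*Then*

$$2\mu(F(u)-F(p))\ge\|p-u\|^2-\|y-u\|^2\qquad\text{for all }u.\tag{2.3}$$

*Equivalently, $(p,(y-p)/\mu)$ is a $\mu$-cut at $y$.*

*Proof.* This is [3, Lemma 2.3]. The equivalence follows by expanding the squares. □

If a cut has $G=0$, then $p$ is optimal and the algorithm can stop. We assume that this does not happen.

**2.1. Local composite Lipschitz constants on a window.** Following [28], a number $L(f,g,y)>0$ is a *local composite Lipschitz constant* at $y$ if it is a Lipschitz constant of $\nabla f$ on the segment $[p_\mu(y),y]$ for every $\mu\le1/L(f,g,y)$. The test (2.2) holds for all such $\mu$.

Iteration $k$ will start from a value $\mu_k^0$ and multiply it by $\beta\in(0,1)$ until (2.2) holds at the current trial point. We denote the accepted value by $\mu_k$. As in FISTA-BKTR, the trial point changes with $\mu$. Let $L_k$ be a local composite Lipschitz constant at the last rejected trial point, or at the accepted one if there was no rejection. Whenever a bound mentions these constants we assume, as in [28], that $\mu_k^0\ge1/L_k$. Then $\mu_k\ge\beta/L_k$.

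The *window* $(j,k]$ consists of iterations $j+1,\dots,k$. Its averages are defined by

$$\sqrt{L_{j,k}}=\frac1{k-j}\sum_{l=j+1}^k\sqrt{L_l},\qquad\frac1{\sqrt{\mu_{j,k}}}=\frac1{k-j}\sum_{l=j+1}^k\frac1{\sqrt{\mu_l}},$$

so that $\mu_{j,k}\ge\beta/L_{j,k}$. Let $\nu_{j,k}$ be the number of distinct values among $\mu_{j+1},\dots,\mu_k$. Under either of the usual rules $\mu_k^0=\mu_0$ and $\mu_k^0=\min\{\mu_0,\mu_{k-1}/\beta\}$, with $\mu_0\ge1/L(f)$,

$$\nu_{j,k}\le2+\log_{1/\beta}(\mu_0L(f)).\tag{2.4}$$

EXAMPLE 2.5. Let $d=1$, $f(x)=\sigma x^2/2$, $g=0$ and $x^0=1$, where $K=1/\sigma$ is a large integer. Take $L_k=\mu_k^0=1$. No step is rejected, and FISTA-BKTR produces $x^1=1-\sigma$ and

$$x^{k+1}=(1-\sigma)\big(x^k+\gamma_k(x^k-x^{k-1})\big),\qquad\gamma_k=\frac{t_{k-1}^2}{t_kt_{k+1}}\in[0,1],$$

where $t_0=0$ and $1\le t_k\le k$. For $E_k=\sigma(x^k)^2+(1-\sigma)(x^k-x^{k-1})^2$, expansion gives

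$$E_{k+1}=(1-\sigma)\big[\sigma(x^k)^2+(1-\sigma)\gamma_k^2(x^k-x^{k-1})^2\big].$$

Hence $E_k\le E_1\le\sigma$ and $|x^k|\le1$. Also $E_{k+1}\ge(1-\sigma)\gamma_k^2E_k$. Since $\gamma_2\cdots\gamma_{K-1}\ge K^{-3}$ and $E_2\ge\sigma(1-\sigma)^4$, we get $E_K\ge(1-\sigma)^{K+2}K^{-7}$.

Now fix $C$, put $n=\lceil2\sqrt{CK}\rceil$, and suppose that $F(x^k)\le Cn^{-2}\max_{k-n\le i<k}|x^i|^2$ for $n\le k\le K$. Then $|x^k|^2\le\frac12\max_{k-n\le i<k}|x^i|^2$, and so $|x^k|^2\le2^{-\lfloor k/n\rfloor}$. This makes $E_K$ exponentially small in $\sqrt K$, a contradiction for large $K$. Thus FISTA-BKTR fails even a weakened form of (1.3), on windows of length about $\sqrt K$.

**3. Fast iterative shrinkage/thresholding method with shared steps.** Our method keeps one iterate $x$ and several *copies*. A copy has an *anchor* $c\in\mathbb R^d$ and a state $(A,z)$, which equals $(0,c)$ when the copy is created. Given a $\mu$-cut $(p,G)$ at any point $y$, let $x^+$ be whichever of $x$ and $p$ has the smaller value of $F$, and put $\delta=F(x)-F(x^+)\ge0$. Every copy is updated by

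$$\xi=\frac\mu2+\frac{\langle G,z-y\rangle}{\|G\|^2},\qquad a=\xi+\sqrt{\xi^2+\frac{2A\delta}{\|G\|^2}},\qquad A^+=A+a,\qquad z^+=z-aG.\tag{3.1}$$

Thus $a\ge0$ is the largest solution of

$$\frac{a^2}2\|G\|^2\le A\delta+a\langle G,z-y\rangle+\frac{a\mu}2\|G\|^2.\tag{3.2}$$

Choosing the weights of an estimate sequence from observed data is a known device; see [11, 25]. We call $r=2\sqrt A$ the *progress* of the copy. It never decreases.

LEMMA 3.1. *At all times, every copy with $r>0$ satisfies $F(x)-F(u)\le2\|c-u\|^2/r^2$ for all $u$.*

*Proof.* Let $F(u)<\infty$. The quantity $A(F(x)-F(u))+\frac12\|z-u\|^2$ starts at $\frac12\|c-u\|^2$. An update changes it by

$$-A\delta+a\big(F(x^+)-F(u)\big)-a\langle G,z-u\rangle+\frac{a^2}2\|G\|^2.$$

This is nonpositive by $F(x^+)\le F(p)$, (2.1) and (3.2). □

It remains to choose $y$ so that every copy gains about $\sqrt\mu$ in progress per iteration. Setting $u=x$ in (2.1) gives

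$$\delta\ge\langle G,x-y\rangle+\frac\mu2\|G\|^2.\tag{3.3}$$

For a single copy, the choice of [28] is the *FISTA point*

$$y=\frac{Ax+\alpha z}{A+\alpha},\qquad\alpha=\frac\mu2+\sqrt{\frac{\mu^2}4+\mu A}.$$

LEMMA 3.2. *If $y$ is the FISTA point of a copy, then $A^+\ge A+\mu$ and $r^+\ge r+\sqrt\mu$ for that copy.*

*Proof.* We have $\alpha^2=\mu(A+\alpha)$ and $A(x-y)+\alpha(z-y)=0$. By (3.3), $\alpha$ therefore solves (3.2), and so $a\ge\alpha\ge\mu$. Moreover $r^+\ge2\sqrt{A+\alpha}=2\alpha/\sqrt\mu\ge\sqrt\mu+r$. □

The next lemma is the basis of the paper. It says that for any weights there is one point at which the copies advance, on weighted average, at the full speed of FISTA.

LEMMA 3.3. *Let $w_i>0$ be weights with sum one on some copies with $A_i>0$. Put $\tau_i=\sqrt{\mu/A_i}$ and*

$$y=\frac{x+\sum_iw_i\tau_iz_i}{1+\sum_iw_i\tau_i}.\tag{3.4}$$

*Then for every $\mu$-cut at $y$ the increments in (3.1) satisfy*

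$$\sum_iw_i\frac{a_i}{\sqrt{\mu A_i}}\ge1.$$

*Proof.* Let $D=2\delta/(\mu\|G\|^2)$ and $\psi(t)=t+\sqrt{t^2+D}$. The function $\psi$ is convex and is the same for all copies. By (3.1), $a_i/\sqrt{\mu A_i}=\psi(t_i)$, where

$$t_i=\frac{\xi_i}{\sqrt{\mu A_i}}\ge\frac{\tau_i\langle G,z_i-y\rangle}{\mu\|G\|^2}.$$

Equation (3.4) means that $\sum_iw_i\tau_i(z_i-y)=y-x$. Together with (3.3) this gives

$$\bar t:=\sum_iw_it_i\ge\frac{\langle G,y-x\rangle}{\mu\|G\|^2}\ge\frac{1-D}2.$$

Hence $\bar t^{\,2}+D\ge(1-\bar t)^2$, and Jensen's inequality yields $\sum_iw_i\psi(t_i)\ge\psi(\bar t)\ge\bar t+|1-\bar t|\ge1$. □

**3.1. Choosing the weights.** Lemma 3.3 controls only an average, and the whole gain may go to one copy. We therefore move weight toward the copies that lag behind.

Fix $\epsilon\le1/10$ such that $1/\epsilon$ is an integer. Copy 0 has anchor $x^0$, is the oldest, and is never deleted. Other copies are created and deleted between iterations, with ties in age broken once and for all. The *rank* $\rho_i$ of a copy $i\ne0$ is the largest number of live copies no older than $i$, itself included, over the iterations of its life up to the current one. Ranks never decrease, and of two live copies the older has the strictly larger rank. Put $\kappa_0=\eta_0=0$ and

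$$\kappa_i=\frac{\epsilon}{2\rho_i\ln^2(e\rho_i)},\qquad\eta_i=\epsilon\kappa_i\qquad(i\ne0).$$

Comparison with an integral gives $\sum_{\rho\ge1}1/(\rho\ln^2(e\rho))\le2$, so $\sum_i\kappa_i\le\epsilon$.

A *ledger* holds a number $\phi_i\ge0$ for each live copy $i\ne0$, which is zero when the copy is created. It produces weights as follows. Let $\pi_0=1$, let $\pi_i=\eta_i\phi_i$ for $i\ne0$, and let $\Pi=\sum_i\pi_i$. Set $w_i=0$ if

(a) $\pi_i<\kappa_i\Pi$, or

(b) the sum of $\pi$ over copy $i$ and all older copies is at most $\epsilon\Pi$.

For the remaining copies set $w_i=\pi_i/\Pi'$, where $\Pi'$ is the sum of their $\pi_i$. Each rule removes at most $\epsilon\Pi$, so $\Pi'\ge(1-2\epsilon)\Pi$.

In a *round*, the ledger receives *credits* $b_i\ge0$ such that $\sum_iw_ib_i=1$ and $b_i=0$ whenever $w_i=0$. It then sets

$$\phi_i:=\phi_i+\pi_i(1-3\epsilon-b_i)+\kappa_i\Pi\qquad(i\ne0).\tag{3.5}$$

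Since $w_ib_i\le1$, rules (a) and (b) give

$$b_0\le\frac1\epsilon,\qquad b_i\le\frac1{\kappa_i}\quad(i\ne0),\qquad\sum_i\pi_ib_i=\Pi'\ge(1-2\epsilon)\Pi.\tag{3.6}$$

In particular $\eta_ib_i\le\epsilon$, so $\phi_i$ stays nonnegative.

The update (3.5) combines the Prod forecaster [5], individual learning rates [9], a fixed share [15], and a frozen weight for one distinguished expert [8]. Rule (a) keeps the credits bounded. Rule (b) makes the guarantee for a copy independent of everything that preceded its creation.

LEMMA 3.4. *(i) The credits of copy 0 in the first $n$ rounds sum to at least $(1-3\epsilon)n$.*

*(ii) Suppose that a copy $i\ne0$ has been alive for $n\ge1$ rounds, and let $\eta$ be the value of $\eta_i$ in the last of them. Then its credits sum to at least $(1-5\epsilon)n-\eta^{-1}\ln(4n)$.*

*Proof.* (i) By (3.5) and (3.6), a round changes $\sum_{i\ne0}\phi_i$ by at most

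$$(1-3\epsilon)\Pi-\Pi'+\epsilon\Pi-(1-3\epsilon-b_0)\le b_0-(1-3\epsilon).$$

This sum starts at zero, is nonnegative, and does not increase between rounds. Adding over the rounds proves (i).

(ii) Put $H=n/\epsilon$. If $H\eta<1$, the claimed bound is negative, so assume that $H\eta\ge1$. Define

$$\Psi=H+\sum_{l\ne0}\min\{1,H\eta_l\}\,\phi_l .$$

This quantity does not increase between rounds. Call a copy $l$ *slow* if $H\eta_l<1$, and let $V$ be the sum of $\pi_l$ over the slow copies, which include copy 0. At the start of a round $HV\le\Psi\le H\Pi$. During the round $\Psi$ increases by at most

$$(1-2\epsilon)\Pi-\sum_{l\text{ not slow}}\pi_lb_l.\tag{3.7}$$

Every copy older than a slow one is slow. If $V\le\epsilon\Pi$, rule (b) therefore gives zero weight to all slow copies, and (3.7) is nonpositive by (3.6). Otherwise (3.7) is at most $\Pi\le V/\epsilon\le\Psi/n$. Thus a round multiplies $\Psi$ by at most $1+1/n$.

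Number the rounds of copy $i$ by $t=1,\dots,n$, and let $\underline\Pi$ be the least value of $\Pi$ in these rounds. Since $H\eta\ge1$, just after round $n$ we have

$$\phi_i\le\Psi\le eH\underline\Pi.\tag{3.8}$$

Write $\eta^{(t)}$ and $b^{(t)}$ for $\eta_i$ and $b_i$ in round $t$, and put $X_t=1-3\epsilon-b^{(t)}$ and $\kappa=\eta/\epsilon$. Let $\chi_t$ be the value of $\phi_i/(\kappa\underline\Pi)$ after round $t$, with $\chi_0=0$. Since $\kappa_i$ is nonincreasing, (3.5) gives $\chi_t\ge\chi_{t-1}(1+\eta^{(t)}X_t)+1$. As $X_t\le1$,

$$1+\eta^{(t)}\chi_t\ge(1+\eta^{(t)}\chi_{t-1})(1+\eta^{(t)}X_t).$$

Take logarithms and divide by $\eta^{(t)}$. The function $v\mapsto v^{-1}\ln(1+v\chi)$ is nonincreasing for $\chi\ge0$, and $\eta^{(t)}$ is nonincreasing in $t$, so the resulting inequalities telescope. By (3.8), $\eta\chi_n\le en$, and hence

$$\sum_{t=1}^n\frac{\ln(1+\eta^{(t)}X_t)}{\eta^{(t)}}\le\frac{\ln(1+\eta\chi_n)}\eta\le\frac{\ln(4n)}\eta.$$

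Finally, $|\eta^{(t)}X_t|\le\epsilon$ and $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. The $t$-th summand is therefore at least

$$X_t-\epsilon|X_t|\ge1-4\epsilon-(1+\epsilon)b^{(t)}.$$

Since $(1-4\epsilon)/(1+\epsilon)\ge1-5\epsilon$, this proves (ii). □

**3.2. The algorithm and its complexity.** We keep a separate ledger for each value of the prox parameter. The copies themselves are common to all values.

ALGORITHM 3.5.

*FISTA-SHARED*

*0. Choose $\beta$ and $\epsilon$. Create copy 0 with anchor $x^0$, and any other initial copies.*

*1. For $k=1,2,\dots$ choose $\mu_k^0>0$, set $\mu:=\mu_k^0$ and $x:=x^{k-1}$, and do the following.*

(1) *If $r_0<\sqrt\mu/\epsilon^2$, let $y$ be the FISTA point of copy 0 (a priority step) and go to (3).*

(2) *Obtain $w$ from the ledger of $\mu$. If some copy $i$ has $w_i>0$ and $A_i<\mu$, select one such copy and let $y$ be its FISTA point (a start-up step). Otherwise define $y$ by (3.4) (a shared step).*

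(3) *Compute $p=p_\mu(y)$. If (2.2) fails, set $\mu:=\beta\mu$ and return to (1).*

(4) *Set $\mu_k:=\mu$, $G:=(y-p)/\mu$ and $x^k:=x^+$. Update all live copies by (3.1).*

(5) *Unless the step was a priority step, perform a round on the ledger of $\mu_k$. After a start-up step, the selected copy receives $b_i=1/w_i$ and the others receive zero. After a shared step, each copy with $w_i>0$ receives $b_i=\omega a_i/\sqrt{\mu A_i}$, where $A_i$ is the value before the update and $\omega$ is chosen so that $\sum_iw_ib_i=1$.*

(6) *Create and delete copies.*

By Lemma 3.3, $\omega\le1$. A backtracking step makes the same oracle calls as in FISTA-BKTR, and needs $O(d)$ further operations per live copy. Our first theorem holds for any rule in step (6) and any anchors.

THEOREM 3.6. *After iteration $k\ge1$ of Algorithm 3.5 the following statements hold.*

*(i) Copy 0 has $r_0\ge(1-4\epsilon)\sum_{l=1}^k\sqrt{\mu_l}$. Consequently, for all $u$,*

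$$F(x^k)-F(u)\le\frac{2\|x^0-u\|^2}{(1-4\epsilon)^2\big(\sum_{l=1}^k\sqrt{\mu_l}\big)^2}\le\frac{2L_{0,k}\|x^0-u\|^2}{(1-4\epsilon)^2\beta k^2}.$$

*(ii) Consider another copy whose life so far consists of the iterations in $(j,k]$, and let $\rho$ be its rank at iteration $k$. Let $n_\mu$ be the number of these iterations with $\mu_l=\mu$. Then*

$$r\ge\sum_\mu\sqrt\mu\,\big[(1-5\epsilon)n_\mu-N\big]_+,\qquad N=\frac4{\epsilon^2}\,\rho\ln^2(e\rho)\ln\big(4(k-j)\big).\tag{3.9}$$

*Proof.* Write $s=\sqrt\mu$. In a shared step, $\omega\le1$ implies that a copy with credit $b$ satisfies

$$(r^+)^2-r^2=4a\ge2bsr.\tag{3.10}$$

(i) A priority step increases $r_0$ by at least $s$, by Lemma 3.2. In any other step $r_0\ge s/\epsilon^2$, so copy 0 is never selected for a start-up step. In a shared step (3.6) gives $b_0s\le\epsilon r_0$. Hence $(r_0+(1-\epsilon)b_0s)^2\le r_0^2+2b_0sr_0$, and $r_0^+\ge r_0+(1-\epsilon)b_0s$ by (3.10).

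Applying Lemma 3.4(i) to each ledger, and using $(1-\epsilon)(1-3\epsilon)\ge1-4\epsilon$, proves the bound on $r_0$. The error bounds follow from Lemma 3.1 and the Cauchy–Schwarz inequality.

(ii) Fix $\mu$. At most $\epsilon^{-2}$ priority steps are ever accepted with this value, since after that many $r_0\ge s/\epsilon^2$. The copy has therefore been alive for $n\ge n_\mu-\epsilon^{-2}$ rounds of the ledger of $\mu$. Let $\Delta$ be its total increase in progress in these rounds. Since progress never decreases, it suffices to prove

$$\Delta/s\ge(1-5\epsilon)n_\mu-N.\tag{3.11}$$

This is clear if $\Delta\ge ns$, so assume that $\Delta<ns$.

We claim that in each round in which the copy has credit $b>0$,

$$r^+\ge2s\qquad\text{and}\qquad bs\le(r^+-r)+4bs\,\frac{r^+-r}{r^+}.\tag{3.12}$$

In a shared step $A\ge\mu$, and (3.10) gives $r^+-r\ge bsr/r^+$, which implies (3.12). In a start-up step $A^+\ge A+\mu>2A$. Then $r^+\ge2s$ and $r/r^+<3/4$, which again implies (3.12).

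In such a round $r^+$ is at least $2s$, and also at least the part of $\Delta$ accumulated up to and including that round. Summing over the rounds with $b>0$, we get

$$\sum\frac{r^+-r}{r^+}\le\int_0^\Delta\frac{dv}{\max\{2s,v\}}\le1+\ln n\le\ln(4n).$$

Let $\eta=\epsilon^2/(2\rho\ln^2(e\rho))$, a lower bound on the copy's $\eta_i$ in all its rounds. By (3.6), $b\le\epsilon/\eta$. Adding the inequalities (3.12) and using Lemma 3.4(ii) gives

$$\Delta/s\ge(1-5\epsilon)n-(1+4\epsilon)\eta^{-1}\ln(4n).$$

Since $2(1+4\epsilon)\le3$ and $n_\mu-\epsilon^{-2}\le n\le k-j$, inequality (3.11) follows. □

Thus serving $\rho$ copies costs an additive number of iterations that is nearly linear in $\rho$, where separate runs would cost a factor $\rho$. For arbitrary anchors, a linear additive cost cannot be avoided. The following example uses the standard resisting oracle with local smoothing [13].

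EXAMPLE 3.7. Let the anchors be the $P\ge3$ vertices of the unit simplex in $\mathbb R^P$, let $g$ be the indicator function of the simplex, and put $\theta=1/(4P^2)$. Suppose that a deterministic method evaluates $f$ and $\nabla f$ at $y^1,\dots,y^{P-2}$ and returns $y^{P-1}$. Let $i_t$ maximize $y^t_i$ over the indices not chosen before, and answer the $t$-th query according to

$$f_t(x)=\min_{x'}\Big\{\varphi_t(x')+\frac{\|x'-x\|^2}{2\theta}\Big\},\qquad\varphi_t(x)=\max\Big\{0,\max_{l\le t}(x_{i_l}-3l\theta)\Big\}.$$

The minimum is attained within distance $\theta$ of $x$, and $\varphi_t=\varphi_{P-1}$ within distance $3\theta/2$ of $y^t$. All answers therefore agree with $f=f_{P-1}$.

The function $F$ vanishes at the vertex whose index was never chosen. If $y^{P-1}$ is feasible, one of its coordinates $i_1,\dots,i_{P-1}$ is at least $1/P$. Since $f\ge\varphi_{P-1}-\theta/2$, we get $F(y^{P-1})\ge1/P-3P\theta>0$. So for one anchor $c$, the bound $F(y^{P-1})-F(u)\le C\|c-u\|^2$ fails at $u=c$ for every $C$.

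We now convert (3.9) into a bound in terms of window averages. For copy 0 we put $N=0$.

LEMMA 3.8. *Let $j\le j'<k'\le k$ and $n=k-j$, with $k'-j'\ge(1-\epsilon)n$. Suppose that a copy with anchor $c$ is alive throughout $(j',k']$, and that its number $N$ at iteration $k'$ satisfies $\nu_{j,k}N\le\epsilon n$. Then for all $u$*

$$F(x^{k'})-F(u)\le\frac{2\|c-u\|^2}{(1-7\epsilon)^4\mu_{j,k}\,n^2}.$$

*Proof.* Let $n'_\mu$ count the iterations in $(j',k']$ with value $\mu$, and put $m_\mu=[(1-5\epsilon)n'_\mu-N]_+$. By Theorem 3.6, $r\ge\sum_\mu m_\mu\sqrt\mu$. Moreover

$$\sum_\mu m_\mu\ge(1-5\epsilon)(1-\epsilon)n-\nu_{j,k}N\ge(1-7\epsilon)n,\qquad\sum_\mu\frac{m_\mu}{\sqrt\mu}\le\frac n{\sqrt{\mu_{j,k}}}.$$

The Cauchy–Schwarz inequality gives $r\ge(1-7\epsilon)^2n\sqrt{\mu_{j,k}}$, and Lemma 3.1 applies. □

Our first rule for step (6) makes every reported iterate an anchor. Fix any $\nu_0\ge8$ and let

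$$\ell(t)=\nu_0+\ln(1+t),\qquad h(t)=8\epsilon^{-3}\ell(t)^4,\qquad q(t)=t/h(t).$$

The *checkpoints* are $0$ and the integers $i\ge1$ with $\lfloor q(i)\rfloor>\lfloor q(i-1)\rfloor$. Let $\iota(k)$ be the last checkpoint not exceeding $k$.

*Rule I.* After each checkpoint iteration $i\ge1$, create a copy with anchor $x^i$. Delete nothing. At iteration $k$ report $\bar x^k=x^{\iota(k)}$.

THEOREM 3.9. *Run Algorithm 3.5 with Rule I. For all $0\le j<k$ such that $k-j\ge16\epsilon^{-4}\ell(k)^4$ and $\nu_{j,k}\le\ell(k)$, and for all $u$,*

$$F(\bar x^k)-F(u)\le\frac{2\|\bar x^j-u\|^2}{(1-7\epsilon)^4\mu_{j,k}(k-j)^2}\le\frac{2L_{j,k}\|\bar x^j-u\|^2}{(1-7\epsilon)^4\beta(k-j)^2}.$$

*Proof.* Put $n=k-j$, so that $n\ge2h(k)/\epsilon$. Since $th'(t)/h(t)\le4/\ell(t)\le1/2$, we have $q'(t)\ge1/(2h(k))$ on $[0,k]$. Also $q(k)-q(\iota(k))<1$. Hence $k-\iota(k)<2h(k)\le\epsilon n$.

Apply Lemma 3.8 with $j'=j$ and $k'=\iota(k)$ to the copy created at checkpoint $\iota(j)$, whose anchor is $\bar x^j$. If this is copy 0, there is nothing more to check. Otherwise, $q(j)\ge j/h(k)$ shows that $(j,k]$ contains at most $1+n/h(k)$ checkpoints. The rank of the copy is then at most $2+n/h(k)\le2n/h(k)$, and it is also at most $k$. Therefore

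$$N\le\frac4{\epsilon^2}\cdot\frac{2n}{h(k)}\,\ell(k)^3=\frac{\epsilon n}{\ell(k)},$$

and $\nu_{j,k}N\le\epsilon n$, as required. □

Under the usual backtracking rules, (2.4) shows that the condition on $\nu_{j,k}$ holds for all large $k$. It holds for all $k$ if $\nu_0$ is at least the right side of (2.4).

Rule I stores up to $1+k/h(k)$ copies. Our second rule uses dyadic lifetimes, as in [14], to store far fewer. Let $2^{v(i)}$ be the largest power of two dividing $i$.

*Rule II.* After every iteration $i\ge1$, create a copy with anchor $x^i$ and keep it for the next $2^{v(i)+1}/\epsilon$ iterations.

THEOREM 3.10. *Run Algorithm 3.5 with Rule II. At iteration $k$, at most $\epsilon^{-1}\log_2(4k)$ copies are alive. If $0\le j<k$ and $n=k-j$ satisfies $n\ge6\epsilon^{-4}\nu_{j,k}\ln^4(4n)$, then there is an index $i$ with $j\le i<j+\epsilon n$ such that for all $u$*

$$F(x^k)-F(u)\le\frac{2\|x^i-u\|^2}{(1-7\epsilon)^4\mu_{j,k}(k-j)^2}\le\frac{2L_{j,k}\|x^i-u\|^2}{(1-7\epsilon)^4\beta(k-j)^2}.$$

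*Proof.* For each $v$, at most $1/\epsilon$ copies with $v(i)=v$ are alive at once, since they are created $2^{v+1}$ iterations apart. Counting copy 0, at most $1+(1+\log_2k)/\epsilon\le\epsilon^{-1}\log_2(4k)$ copies are alive at iteration $k$.

Choose $v\ge0$ with $2^v\le\epsilon n<2^{v+1}$, and let $i$ be the least multiple of $2^v$ with $i\ge j$. Then $i-j<\epsilon n$. If $i=0$, we use copy 0. Otherwise the copy created after iteration $i$ lives for at least $2^{v+1}/\epsilon>n$ iterations, and so is alive throughout $(i,k]$.

At most one index $i'\in[i,k)$ has $2^{v(i')}>n$. The count above thus bounds the rank of this copy by $\epsilon^{-1}\log_2(4n)$. The rank is also at most $n$. Hence $N\le6\epsilon^{-3}\ln^4(4n)$, and Lemma 3.8 applies with $j'=i$ and $k'=k$. □

For fixed $\epsilon$ and large $K$, Theorem 3.10 supplies the inequality that FISTA-BKTR violates in Example 2.5. The new method's error after $K$ iterations is then exponentially small in $\sqrt K$, so the gain over (1.2) is not bounded by any constant.

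**4. Fast alternating linearization methods.** The analysis in Section 3 uses nothing about a step except that it returns a $\mu$-cut. It therefore also applies to the alternating linearization step of [10, 28]. Let $g$ be finite. For $\lambda\in\partial g(y)$ and $\mu^g>0$, let $p'$ minimize

$$Q^g(u)=f(u)+g(y)+\langle\lambda,u-y\rangle+\frac1{2\mu^g}\|u-y\|^2.$$

A skipped step corresponds to $\mu^g=0$ and $p'=y$. The next lemma is the computation behind [28, Lemma 4.4].

LEMMA 4.1. *Suppose that $\mu^g=0$ or $F(p')\le Q^g(p')$, and that $p=p_{\mu^f}(p')$ satisfies $F(p)\le Q_{\mu^f}(p,p')$. Then $(p,(y-p)/\mu)$ is a $\mu$-cut at $y$ for $\mu=\mu^g+\mu^f$.*

*Proof.* If $\mu^g>0$, then $Q^g$ is $1/\mu^g$-strongly convex and $Q^g(u)\le F(u)+\|u-y\|^2/(2\mu^g)$. Hence

$$2\mu^g(F(u)-F(p'))\ge\|p'-u\|^2-\|y-u\|^2,$$

which also holds for a skipped step. By (2.3),

$$2\mu^f(F(u)-F(p))\ge\|p-u\|^2-\|p'-u\|^2.$$

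Taking $u=p'$ here shows that $F(p)\le F(p')$. The sum of the two inequalities therefore gives (2.3) for $\mu=\mu^g+\mu^f$. □

Let FALM-SHARED be Algorithm 3.5 with $\mu=\mu^g+\mu^f$ and with this pair of minimizations in step (3). If the first test fails we set $\mu^g:=0$, and if the second fails we set $\mu^f:=\beta\mu^f$. In either case we return to step (1).

THEOREM 4.2. *For FALM-SHARED, the bounds of Theorems 3.6, 3.9 and 3.10 that are stated in terms of prox parameters hold with $\mu_k=\mu_k^g+\mu_k^f$.*

*Proof.* The first test fails at most once per iteration, and the second holds when $\mu^f\le1/L(f)$. Each iteration thus terminates, and by Lemma 4.1 it returns a $\mu_k$-cut. The proofs in Section 3 apply unchanged. □

**4.1. The optimal constant for smooth problems.** Let $g=0$, suppose that $L=L(f)$ is known, and let $x^*$ be any minimizer. We use the known link between OGM [18] and Güler's accelerated proximal point method [12]. By [2, Theorem 18.15], there is a proper closed convex function $\tilde f$ with

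$$f(y)=\min_u\Big\{\tilde f(u)+\frac L2\|u-y\|^2\Big\}.$$

Thus $f\le\tilde f$, and the two functions have the same minimizers and minimum value. With $G=\nabla f(y)$, the minimum above is attained at $p=y-G/L$. Moreover $G\in\partial\tilde f(p)$, and $\tilde f(p)=f(y)-\|G\|^2/(2L)$ is computable. Hence

$$\tilde f(u)\ge\tilde f(p)+\langle G,u-y\rangle+\frac1L\|G\|^2.$$

One oracle call for $f$ therefore gives a $(2/L)$-cut for $\tilde f$. We run Algorithm 3.5 on $\tilde f$ with these cuts, with $\mu_k=2/L$ and no backtracking, starting from $x^0=y^0-\nabla f(y^0)/L$.

THEOREM 4.3. *With Rule I, for all $0\le j<k$ such that $k-j\ge16\epsilon^{-4}\ell(k)^4$,*

$$f(\bar x^k)-f(x^*)\le\frac{L\|\bar x^j-x^*\|^2}{(1-7\epsilon)^4(k-j)^2}.$$

*Proof.* Apply Theorem 3.9 to $\tilde f$ with $u=x^*$, $\mu_{j,k}=2/L$ and $\nu_{j,k}=1$, and use $f\le\tilde f$. □

Drori [7] proved that, in sufficiently high dimension, every deterministic first-order method with $k$ oracle calls has worst-case error at least $(1-o(1))LR^2/k^2$, where $R$ bounds the initial distance to a minimizer. Since $\|x^0-x^*\|\le\|y^0-x^*\|$, the limiting constant 1 in Theorem 4.3 cannot be lowered even for the single choice $j=0$.

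**5. Conclusion.** The complexity bound of [28] need not be tied to the starting point. With one gradient per backtracking step and an arbitrarily small loss in the constant, it holds on all sufficiently long windows of a single run, each with its own distance and its own average of local Lipschitz constants.

The results are theoretical. Our minimal window lengths are large, and we have not tested the methods numerically. We do not know whether one method can combine the exact anchors of Theorem 3.9 with the storage and window lengths of Theorem 3.10. Nor do we know whether the constant of Theorem 4.3 can be attained on all windows of a composite problem.
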